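\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\comp}{\mathrm{c}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{Marginals of Polylogarithmic Order Suffice for\\ Different-Feature Selection\\ in Mixtures of Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Different-feature selection asks for a small set of features whose removal makes two distributions equal. Hara et al.\ (2017) approach it by comparing marginals on pairs of features, which is enough for Gaussians. We ask how many features must be compared at once for more complex data. We prove that marginals of order $(\log W)^{O(1)}$ control the total variation distance between any two distributions whose Bayes classifier is a fixed formula, built from arithmetic and exponentials, in a fixed number of low-order integer statistics of size $W$. This covers mixtures of a fixed number of Markov random fields with finite-precision potentials, on any graphs and at any temperatures, also after a fixed number of discrete features are removed. No separation between components is needed. The result gives a consistent quasi-polynomial selection algorithm that fits no model. We also show that logarithmic order is necessary, even for an Ising model with hard constraints in which two sensors are inverted. The main tool is a new theorem in approximation: on an integer grid, every set definable in the real exponential field has polylogarithmic threshold degree.
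\end{abstract}

\section{Introduction}

When two datasets differ, one wants to know which features are responsible, for example which sensors have failed. \citet{hara} formalized this task as \emph{different-feature selection}: given samples from distributions $p$ and $q$ of $D$ features, find a small set $S$ such that the features outside $S$ have the same joint law under both.

Several methods address this task or its variants. \citet{mj} search for a sparse projection, \citet{kbi} test conditional distributions, and \citet{wdx} maximize a kernel statistic over feature subsets. \citet{hara} compare all marginals of one or two features and solve a sparsest $k$-subgraph problem. Their consistency theorem assumes a margin $\eta>0$, which says that these marginals already single out the answer. They argue that differences visible only in higher-order marginals are negligible, and they support this with a theorem for Gaussians. This leaves open the question on which the approach rests: \emph{how many features must be compared at once so that no difference is missed?}

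For two Markov random fields with positive pairwise potentials, pairs suffice to detect whether $p=q$. The reason is that $\log(p/q)$ is a sum of pairwise terms, a fact used by \citet{ddk} to test Ising models. Selection, however, requires us to remove features, and removing one feature turns a Markov random field into a mixture. Mixtures also arise whenever the data have unobserved operating modes or subtypes.

For mixtures, much less is known. If the components belong to an exponential family with one scalar statistic, Descartes' rule of signs bounds the number of moments needed. Bounds also exist for special components, such as Gaussians and product distributions \citep{bs,cm}. For mixtures of general Markov random fields, the only bound we know comes from interpolation. It is proportional to the range of the energy, which typically exceeds $D$. With many hidden variables, distinguishing two fields is computationally hard \citep{bmv}.

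Our contributions are threefold.

First, we prove that polylogarithmic order suffices (Theorem~\ref{th:marg}). Suppose that whether $p(x)>q(x)$ is decided by a fixed exponential formula in a fixed number of integer statistics of order $t$ and size $W$. Then
\[
\TV(p,q)\le 2^{(\log W)^C}\max_{|A|\le t(\log W)^C}\TV(p_A,q_A),
\]
where $C$ depends only on the formula. The distributions are otherwise arbitrary. The proof rests on a sign-representation theorem for definable sets (Theorem~\ref{th:sign}), which we derive from the tools behind the proof of Wilkie's conjecture \citep{bnz}.

Second, we solve different-feature selection for mixtures of discrete Markov random fields in quasi-polynomial time, when the numbers of components and of changed features are fixed (Theorem~\ref{th:cons}). The guarantee concerns the full joint law of the remaining features. Positivity of the margin becomes a consequence of uniqueness.

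Third, we show that the order must grow. We construct an Ising model with hard constraints and two inverted sensors for which comparing marginals of order $c\log D$ cannot locate the second sensor (Theorem~\ref{th:lower}). When all components share one temperature, logarithmic order is also sufficient (Theorem~\ref{th:log}).

\paragraph{Notation:}
We write $[D]=\{1,\dots,D\}$ and $S^\comp=[D]\setminus S$. The marginal of $p$ on $A\subseteq[D]$ is $p_A$, and $\TV(p,q)=\frac12\int|p-q|$. Densities are taken with respect to any common dominating measure. The indicator function is $\I$, and $\log$ has base two. For a polynomial $P$, $\|P\|$ is the sum of the absolute values of its coefficients. Throughout, $W\ge4$ is an integer and $\Lambda^m=\Z^m\cap[-W,W]^m$.

\section{Preliminaries}

A \emph{$(t,W)$-statistic} is a function
\[
u(x)=\sum_{A\subseteq[D],\,|A|\le t}\phi_A(x_A),\qquad \sum_A\|\phi_A\|_\infty\le W,
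\]
where the $\phi_A$ are measurable and integer-valued. For example, consider a Markov random field with interactions of order $t$ whose potentials are multiples of $2^{-b}$ and have total size at most $B$. Its energy is $2^{-b}$ times a $(t,\lceil 2^bB\rceil)$-statistic. Thus $\log W$ is the bit length of the energy.

A subset of $\R^n$ is \emph{definable} if it is described by a first-order formula over $\R$ using $+$, $\times$, $<$, $\exp$ and real constants. A function is definable if its graph is. Every finite composition of arithmetic operations, $\exp$, $\ln$, $\max$ and threshold functions is definable. A \emph{definable family} $\{X_\theta\}$ in $\R^m$ consists of the fibers $X_\theta=\{z:(z,\theta)\in X\}$ of a definable set $X\subseteq\R^m\times\R^{m'}$.

\section{Problem Definition}

We call $S\subseteq[D]$ \emph{explanatory} if $p_{S^\comp}=q_{S^\comp}$. The solutions of Problem~1 of \citet{hara} are the inclusion-minimal explanatory sets. There may be many of different sizes, so we look for a smallest one.

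\begin{problem}\label{prob}
Suppose that a smallest explanatory set $S^*$ has at most $s$ elements. Given $N$ independent samples from each of $p$ and $q$, find $\hat S$ with
\[
|\hat S|\le|S^*|,\qquad \TV(p_{\hat S^\comp},q_{\hat S^\comp})\le\epsilon .
\]
\end{problem}

If $S^*$ is the unique smallest explanatory set, then it is the only valid answer for all sufficiently small $\epsilon$.

For selection we let the features take values in a finite set $\mathcal A$, and we assume that
\begin{equation}\label{eq:model}
p(x)=F(u(x);\theta),\qquad q(x)=G(u(x);\theta).
\end{equation}
Here $F$ and $G$ are fixed definable functions, $u=(u_1,\dots,u_m)$ is a list of unknown $(t,W)$-statistics, and $\theta$ is an unknown real vector. The main example is that each of $p$ and $q$ is a mixture
\begin{equation}\label{eq:mix}
\sum_{j=1}^{\kappa}w_j\,\I(v_j(x)=0)\,e^{\beta_ju_j(x)},
\end{equation}
with its own statistics and parameters. The statistics $v_j$ express optional hard constraints. The graphs, the weights $w_j$ and the inverse temperatures $\beta_j$ are unrestricted.

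\section{Proposed Problem Formulation}

\subsection{Selection as a Sparsest Subhypergraph Problem}

Let $H_A=\TV(p_A,q_A)$. The order-$r$ version of the criterion of \citet{hara} is
\begin{equation}\label{eq:obj}
\min_{S:\,|S^\comp|=k}\ \sum_{A\subseteq S^\comp,\,|A|\le r}H_A,\qquad k=D-|S^*|.
\end{equation}
The set $S^*$ has value zero. Let $\eta_r$ be the smallest value of any other feasible set. Whether $\eta_r>0$ does not depend on the distance used for $H_A$, provided that it vanishes exactly when the marginals are equal. In particular, $\eta_2>0$ is the margin assumption of \citet{hara}. We look for an order $r$ at which value zero implies that $S$ is explanatory.

\subsection{The Marginal Inequality}

Our main theorem allows continuous features and does not assume \eqref{eq:model}. It restricts only the region in which $p$ exceeds $q$.

\begin{theorem}[Marginal inequality]\label{th:marg}
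For every definable family $\{X_\theta\}$ in $\R^m$ there is a constant $C$ with the following property. Let $u=(u_1,\dots,u_m)$ be $(t,W)$-statistics of any number of features. Let $p$ and $q$ be distributions such that, for some $\theta$,
\[
p(x)\ge q(x)\ \text{ if } u(x)\in X_\theta,\qquad p(x)\le q(x)\ \text{ otherwise}.
\]
Then
\[
\TV(p,q)\le 2^{(\log W)^C}\max_{|A|\le t(\log W)^C}H_A .
\]
\end{theorem}

Proofs are collected in Appendix~\ref{sec:proof}. As an example, let $h\ge0$ be an arbitrary base density, and let $p$ and $q$ be mixtures of $\kappa$ members of the exponential family generated by $h$ and $u$. Then the hypothesis holds with
\[
X_\theta=\Big\{z:\sum_{j=1}^{2\kappa}c_j\,e^{\langle\xi_j,z\rangle}>0\Big\},\qquad\theta=(c_j,\xi_j)_{j\le 2\kappa}.
\]
Hence the mixture is determined by its marginals of order $t(\log W)^{C(\kappa,m)}$. The bound is uniform in $h$, in the mixing weights and in the natural parameters.

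\subsection{Sign Representation of Definable Sets}

Theorem~\ref{th:marg} follows once we have a low-degree polynomial in $u$ with the sign of $p-q$. An approximately correct sign is not enough. The polynomial can be very large, and most of the mass may lie where $p$ and $q$ nearly cancel. The next theorem gives the correct sign at every grid point, however close that point is to the boundary.

\begin{theorem}[Sign representation]\label{th:sign}
For every definable family $\{X_\theta\}$ in $\R^m$ there is a constant $C$ such that, for all $\theta$ and $W$, some $P\in\Z[z_1,\dots,z_m]$ satisfies $\deg P\le(\log W)^C$, $\log\|P\|\le(\log W)^C$, and
\[
P\ge1\ \text{ on }\Lambda^m\cap X_\theta,\qquad P\le-1\ \text{ on }\Lambda^m\setminus X_\theta .
\]
\end{theorem}

The idea is to find a few integer polynomials such that, at each boundary point, one of them has absolute value below $1/2$. At a grid point, each of them either vanishes or has absolute value at least one. If none vanishes, they separate the point from the boundary. If one vanishes, the point lies on an algebraic hypersurface, and we can drop a coordinate and repeat. We never need a lower bound on the distance from a grid point to the boundary.

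\section{Solution Algorithm}

The algorithm takes an order $r$, a threshold $\gamma$ and the bound $s$. It uses nothing else about the model.

\begin{enumerate}
\item For each $A$ with $|A|\le r$, compute the distance $\hat H_A=\TV(\hat p_A,\hat q_A)$ between the empirical marginals. Call $A$ an \emph{edge} if $\hat H_A>\gamma$.
\item Search from $S=\emptyset$. If $S$ meets every edge, record it. Otherwise, if $|S|<s$, choose one edge $A$ disjoint from $S$ and search from $S\cup\{i\}$ for each $i\in A$.
\item Return a smallest recorded set $\hat S$.
\end{enumerate}

The search tree has at most $r^s$ leaves. The running time is at most $(N+|\mathcal A|^r+r^s)(D+1)^r\,\poly(r,s)$.

\section{Theoretical Analysis}

The model \eqref{eq:model} keeps its form when a bounded number of features are removed. This gives the selection guarantee.

\begin{theorem}[Consistency]\label{th:cons}
Fix $F$, $G$, $|\mathcal A|$ and $s$. There is a constant $C$ such that the following holds for every pair \eqref{eq:model}, with $r=\lfloor t(\log W)^C\rfloor$ and $\Gamma=2^{(\log W)^C}$.
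\begin{enumerate}
\item[(i)] A set $S$ with $|S|\le s$ is explanatory if and only if $H_A=0$ for all $A\subseteq S^\comp$ with $|A|\le r$. In particular, $\eta_r>0$ whenever $|S^*|\le s$ and $S^*$ is the only explanatory set of its size.
\item[(ii)] There are at most $r^s$ minimal explanatory sets of size at most $s$.
\item[(iii)] With $\gamma=\epsilon/(2\Gamma)$, the algorithm solves Problem~\ref{prob} with probability at least $1-\delta$ whenever
\[
N\ge\frac{8\Gamma^2}{\epsilon^2}\Big(|\mathcal A|^r+r\ln(D+1)+\ln\frac2\delta\Big).
\]
\end{enumerate}
\end{theorem}

For mixtures \eqref{eq:mix} with fixed $\kappa$, $t$, $|\mathcal A|$ and $s$, and with energies of $(\log D)^{O(1)}$ bits, the time and the sample size are therefore $2^{(\log D)^{O(1)}}\epsilon^{-2}\ln(2/\delta)$.

We do not compute the exponent $C$. At a common temperature, an elementary argument gives an explicit order that is logarithmic in $W$ and polynomial in the number of components.

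\begin{theorem}[Common temperature]\label{th:log}
There is an absolute constant $C_0$ with the following property. Suppose that
\[
p(x)-q(x)=h(x)\sum_{j=1}^Kc_j\,e^{\beta u_j(x)},
\]
where $K\ge2$, $h\ge0$, $\beta>0$, $c_j\in\R$, and the $u_j$ are $(t,W)$-statistics. If $p$ and $q$ agree on all marginals of order at most
\[
C_0\,t\,K^2\log K\,\big(K+K/\beta+\log W\big),
\]
then $p=q$.
\end{theorem}

This applies with $K=2\kappa|\mathcal A|^s$ after $s$ features are removed from two mixtures of $\kappa$ fields with a common $\beta$ and no hard constraints.

The last theorem shows that no fixed order works, even without latent modes and for a very simple fault.

\begin{theorem}[Logarithmic order is necessary]\label{th:lower}
There is $c>0$ such that, for infinitely many $D$, there is a distribution
\[
p(x)\propto\I(v(x)=0)\,2^{u(x)}\qquad\text{on }\{0,1\}^D,
\]
where $u$ and $v\ge0$ are $(2,D^{O(1)})$-statistics, with the following properties. Let $q$ be obtained from $p$ by inverting $x_1$ and $x_2$, so that $S^*=\{1,2\}$ is explanatory.
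\begin{enumerate}
\item[(i)] Every $S\ne S^*$ with $|S|\le2$ satisfies $\TV(p_{S^\comp},q_{S^\comp})\ge1/2$.
\item[(ii)] $p_A=q_A$ whenever $1\notin A$ and $|A|\le c\log D$.
\end{enumerate}
\end{theorem}

Here the answer is unique by a constant gap. Yet every set $\{1,j\}$ has value zero in \eqref{eq:obj}, so $\eta_r=0$ for all $r\le c\log D$.

The first step of the proof also shows that the dependence on $W$ in Theorem~\ref{th:log} is optimal, already for $K=3$. The same step, applied to the two halfspaces of \citet{sherstov2} whose intersection has threshold degree $\Omega(D)$, shows that order $\Omega(D)$ can be necessary if $W$ is unrestricted.

\section{Relation to Current Methods}

The criterion \eqref{eq:obj} extends that of \citet{hara}, and Theorem~\ref{th:cons}(i) plays the role of their Gaussian theorem. The duality between matching marginals and low-degree polynomials is standard; see \citet{bivw}.

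Sign representations of Boolean combinations of halfspaces go back to \citet{brs}, who used the rational approximation of \citet{newman}. \citet{kos} applied them to learning. Lemma~\ref{lem:brs} below is their construction. For sigmoid networks, \citet{lrww} obtain sign representations under an inverse-polynomial separation of the output. Theorem~\ref{th:sign} treats only formulas of fixed size, but it needs no separation and allows arbitrary real parameters.

The proof of Theorem~\ref{th:sign} borrows from rational point counting. Interpolation by hypersurfaces and induction on dimension are due to \citet{bp} and \citet{pw}. The use of Siegel's pigeonhole argument in that setting is due to \citet{wilkie15}, and the polynomial bounds come from \citet{bnz}. Recently, \citet{bcn} showed that the rational points of bounded height on a nowhere dense definable set lie on a hypersurface of polylogarithmic degree. Those results count or interpolate the points on a thin set. Theorem~\ref{th:sign} determines on which side of it every grid point lies.

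Theorem~\ref{th:lower} starts from the threshold degree bound of \citet{sherstov1}. To realize that bound inside an Ising model, we adapt the secret-shared circuits of \citet{isw}.

\section{Conclusion}

Comparing marginals solves different-feature selection far beyond the Gaussian case. For mixtures of a fixed number of Markov random fields and a fixed number of changed features, the required order is at most polynomial in the bit length of the energies. In the worst case it is at least linear in that length.

The results have limits. The exponent $C$ grows with the numbers of components and changed features, so the algorithm is of theoretical interest. The selection theorem assumes discrete features. The lower bound concerns comparisons of marginals and does not exclude a faster algorithm of another kind. Finally, we do not know whether polylogarithmic order suffices, up to a small error in total variation, for bounded real potentials of unlimited precision.

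\appendix
\section{Proofs of the Theorems}\label{sec:proof}

\subsection{Preliminaries}

We use four published results. The notation $\poly_{\mathcal F}(\cdot)$ stands for a polynomial that depends only on $\mathcal F$.

\begin{fact}[\citealp{wilkie96}]\label{f:wilkie}
Every definable set is a coordinate projection of a set given by a Boolean combination of polynomial equations and inequalities in the coordinates and their exponentials.
\end{fact}

\begin{fact}[\citealp{bv,bnz}]\label{f:bnz}
The restricted sub-Pfaffian sets form an o-minimal structure. In particular, the boundary of such a subset of $\R^m$ has dimension less than $m$. These sets can be assigned a \emph{format} $\mathcal F$, which bounds the ambient dimension, and a \emph{degree} $d$, such that the following hold.
\begin{enumerate}
\item[(a)] The zero set of a real polynomial of degree $d$ in $m$ variables has format $m$ and degree $d$. Complement, projection along one coordinate, product with $\R$, and any finite union or intersection raise the format by at most one. The resulting degree is at most the sum of the degrees involved.
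\item[(b)] Let $Y$ be given by a Boolean combination as in Fact~\ref{f:wilkie}. Then the intersection of $Y$ with a cube $[-R,R]^n$ has format and degree bounded independently of $R$ and of the coefficients of the polynomials.
\item[(c)] Let $Z\subseteq[0,1]^m$ have dimension $\mu$, format $\mathcal F$ and degree $d$, and let $\rho\in\mathbb N$ and $\tau>0$. There are $\poly_{\mathcal F}(d,\rho,|\log\tau|)$ maps $\varphi:(0,1)^\mu\to Z$ of class $C^\rho$, with all partial derivatives of order at most $\rho$ bounded by one, such that every point of $Z$ is within $\ell_\infty$-distance $\tau$ of one of their images.
\end{enumerate}
\end{fact}

In the arXiv version of \citet{bnz}, part (a) is in Sections 2.1 and 3, part (b) is the observation used to prove Corollary~1, and part (c) is Lemma~2.

\begin{fact}[\citealp{collins,bpr}]\label{f:cad}
Fix $m$. Given a list of polynomials in $\Z[z_1,\dots,z_m]$, there is a cylindrical partition of $\R^m$ into connected cells, on each of which every listed polynomial has constant sign. Each cell is a union of intersections of sign conditions on integer polynomials. The number of cells, the sizes of their descriptions, and the degrees and bit lengths in these descriptions are polynomial in the number, degrees and bit lengths of the listed polynomials. On a cell with empty interior, the map that forgets a suitable coordinate is injective.
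\end{fact}

\begin{fact}[\citealp{sherstov1}, Theorems 1.10 and 2.2 of the arXiv version]\label{f:maj}
Let $n$ be odd and large. For $y\in\{0,1\}^{2n}$, let $\chi(y)=1$ if at least one of the two halves of $y$ has a majority of ones, and $\chi(y)=-1$ otherwise. There is a nonzero $\psi:\{0,1\}^{2n}\to\R$ with $\chi\psi\ge0$ that is orthogonal to all polynomials of degree at most $c'\log n$, where $c'>0$ is an absolute constant.
\end{fact}

We now prove four lemmas. The first combines the signs of many polynomials.

\begin{lemma}\label{lem:brs}
Let $b\ge1$ be an integer. Let $U_1,\dots,U_n$ be integer polynomials of degree at most $d$, with $\|U_i\|\le2^b$ and $1\le|U_i|\le2^b$ on $\Lambda^m$. For every $\chi:\{\pm1\}^n\to\{\pm1\}$ there is an integer polynomial $P$ such that
\[
P\cdot\chi(\operatorname{sgn}U_1,\dots,\operatorname{sgn}U_n)\ge1\quad\text{on }\Lambda^m,
\]
with $\deg P=O(ndb\log 2n)$ and $\log\|P\|=O(nb^2\log 2n)$.
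\end{lemma}

\paragraph{Proof}
Let $\nu$ be the least even integer with $3^\nu\ge2n$, and put $R(y)=\prod_{j=0}^b(y+2^j)^\nu$. Let $1\le y\le2^b$. Every ratio $|2^j-y|/(2^j+y)$ is at most one, and it is at most $1/3$ when $2^j\le y\le2^{j+1}$. Hence $0\le R(-y)\le R(y)/(2n)$. Define
\[
P=\sum_{\sigma\in\{\pm1\}^n}\chi(\sigma)\prod_{i=1}^nR(\sigma_iU_i).
\]
At a grid point, let $T>0$ be the product that belongs to the true sign vector. The other products sum to at most $((1+\frac1{2n})^n-1)T<T$. So $P$ has the required sign, and its value is an integer. Finally, $\deg P\le n\nu(b+1)d$ and $\log\|P\|\le n+n\nu(b+1)^2$. \done

\begin{lemma}\label{lem:aux}
Let $Z\subseteq[-W,W]^m$ have dimension $\mu<m$, format $\mathcal F$ and degree $d$. There are $\poly_{\mathcal F}(d,\log W)$ nonzero integer polynomials $Q_i$, with $\deg Q_i$ and $\log\|Q_i\|$ at most $\poly_m(\log W)$, such that every $z\in Z$ satisfies $|Q_i(z)|<1/2$ for some $i$.
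\end{lemma}

\paragraph{Proof}
Set
\[
\lambda=\lceil\log W\rceil+2m+1,\qquad n=4\,m!\,(4\lambda)^{m-1},\qquad b=n\lambda,\qquad\rho=4b .
\]
Let $n_1=\binom{n+m}{m}$ be the number of monomials of degree at most $n$. Then
\begin{equation}\label{eq:par}
(2W)^ne^{mn}\le2^b,\qquad 4\rho^{m-1}\le n_1\le2^b,\qquad b\ge m+4,\qquad\rho\ge8mn .
\end{equation}
Identify $[0,1]^m$ with $[-W,W]^m$ by $z_i=W(2y_i-1)$, and apply Fact~\ref{f:bnz}(c) with $\tau=2^{-4b}$. We construct one polynomial for each map $\varphi$.

Consider a monomial in $z$ of degree at most $n$, composed with $\varphi$. By the product rule, its derivative of multi-index $\alpha$, where $|\alpha|\le\rho$, is bounded by $n^{|\alpha|}(2W)^n$. Expand it at the center of $(0,1)^\mu$ up to order $\rho-1$. There are at most $\rho^{m-1}$ Taylor coefficients, each bounded by $(2W)^nn^{|\alpha|}/\alpha!\le2^b$. The remainder is at most
\[
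(2W)^n\frac{(mn/2)^\rho}{\rho!}\le2^{b-\rho}.
\]

Now consider the $(2^b+1)^{n_1}$ polynomials of degree at most $n$ with coefficients in $\{0,\dots,2^b\}$. After composition with $\varphi$, their Taylor coefficients lie in $[-2^{3b},2^{3b}]$. This interval is covered by $2^{4b}$ intervals of length $2^{-m-3}$. By \eqref{eq:par}, we have $(2^b+1)^{n_1}>2^{4b\rho^{m-1}}$. So two distinct polynomials have all their Taylor coefficients within $2^{-m-3}$ of each other. Let $Q$ be their difference. Then $Q\ne0$ and $\|Q\|\le2^{2b}$.

On $(0,1)^\mu$, the Taylor polynomial of $Q\circ\varphi$ is bounded by $2^{-m-3}\sum_\alpha2^{-|\alpha|}\le1/8$, and the remainder is bounded by $2^{3b-\rho}=2^{-b}$. As a function of $y\in[0,1]^m$, the polynomial $Q$ has $\ell_\infty$-Lipschitz constant at most $\|Q\|\,mn(2W)^n\le2^{3b}$. Hence $|Q|\le1/8+2\cdot2^{-b}<1/2$ within distance $\tau$ of the image of $\varphi$. \done

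\medskip
The next lemma is the central step. It replaces $X$ by a semialgebraic set of small complexity that contains exactly the same grid points.

\begin{lemma}\label{lem:semi}
Let $X\subseteq\R^m$ have format $\mathcal F$ and degree $d$. There is a family $\mathcal U$ of integer polynomials whose signs in $\{-,0,+\}$ at any $z\in\Lambda^m$ determine whether $z\in X$. The quantities $|\mathcal U|$, $\deg U$ and $\log\|U\|$, for $U\in\mathcal U$, are at most $\poly_{\mathcal F}(d,\log W)$.
\end{lemma}

\paragraph{Proof}
We use induction on $m$. Let $Z$ be the intersection of the boundary of $X$ with $[-W,W]^m$. It has dimension less than $m$. It is obtained from $X$ by a first-order formula of size $O_m(1)$, so by Fact~\ref{f:bnz}(a) it has format $O_{\mathcal F}(1)$ and degree $\poly_{\mathcal F}(d)$. Let $Q_i$ be the polynomials given by Lemma~\ref{lem:aux}, with none if $Z$ is empty.

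Apply Fact~\ref{f:cad} to all the polynomials $Q_i$, $2Q_i\pm1$ and $z_j\pm W$. Put into $\mathcal U$ all polynomials that occur in the descriptions of the cells. Their signs determine the cell of a point.

Let $E$ be a cell containing a point $z^0\in\Lambda^m$. Then $E\subseteq[-W,W]^m$. There are two cases.

\emph{No $Q_i$ vanishes at $z^0$.} By integrality, $|Q_i(z^0)|\ge1$ for all $i$. The signs of $2Q_i\pm1$ are constant on $E$, so $|Q_i|>1/2$ throughout $E$. Hence $E$ does not meet the boundary of $X$. Since $E$ is connected, it lies inside $X$ or outside $X$. No more polynomials are needed.

\emph{Some $Q_i$ vanishes at $z^0$.} Then this nonzero polynomial vanishes on $E$, so $E$ has empty interior. If $m=1$, then $E$ is a point and no more polynomials are needed. If $m>1$, let $\pi$ be a map that forgets one coordinate and is injective on $E$. Put $X_E=\pi(X\cap E)\subseteq\R^{m-1}$. By Facts~\ref{f:bnz}(a) and~\ref{f:cad}, this set has format $O_{\mathcal F}(1)$ and degree $\poly_{\mathcal F}(d,\log W)$. For $z\in E\cap\Lambda^m$,
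\[
\pi(z)\in\Lambda^{m-1},\qquad\text{and}\qquad z\in X\iff\pi(z)\in X_E .
\]
Add to $\mathcal U$ the polynomials $U\circ\pi$, where $U$ ranges over the family that the induction hypothesis gives for $X_E$.

The signs of $\mathcal U$ now determine membership on $\Lambda^m$. There are polynomially many cells and at most $m\le\mathcal F$ levels of recursion, so all the bounds remain $\poly_{\mathcal F}(d,\log W)$. \done

\medskip
The last lemma is used for the lower bound. It realizes a given weight function by quadratic constraints whose auxiliary bits reveal little.

\begin{lemma}\label{lem:hide}
Let $w:\{0,1\}^n\to\{0,\dots,2^b-1\}$ have a Boolean circuit of size $g$, and let $r\ge1$. There is an integer quadratic polynomial $v_0(y,\zeta)$, nonnegative on $\{0,1\}^n\times\{0,1\}^{n'}$, with $n'$ and $\|v_0\|$ at most $\poly(n,b,g,r)$, such that the following hold.
\begin{enumerate}
\item[(a)] The number of $\zeta$ with $v_0(y,\zeta)=0$ is $c_0w(y)$, where $c_0>0$ does not depend on $y$. Each such $\zeta$ contains a copy of $y$ in fixed positions.
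\item[(b)] Let $w(y)>0$ and let $\zeta$ be uniform among these solutions. For each $B\subseteq[n']$ with $|B|\le r$, the law of $\zeta_B$ depends on $y$ only through at most $|B|$ coordinates, which are determined by $B$.
\end{enumerate}
\end{lemma}

\paragraph{Proof}
Take a NAND circuit with inputs $y$ and $\omega\in\{0,1\}^b$ that accepts exactly when $\omega<w(y)$ as integers.

\emph{First stage.} Add a copy of each $y_i$, constrained to equal $y_i$. Give every wire $2r+1$ bits, called shares, whose parity represents its value. For a gate with input shares $a_i,a'_j$ and output shares $a''_j$, add bits $d_{ij}$ and require
\[
d_{ij}=a_ia'_j,\qquad\sum_{i,j}d_{ij}+\sum_ja''_j\equiv1\pmod2 .
\]
Require also that the shares of the input wire for $y_i$ have parity $y_i$, and that those of the output wire have parity one.

For fixed $y$, a solution consists of an accepted $\omega$ and an arbitrary sharing of each wire value. So the number of solutions is proportional to $w(y)$. In a uniform solution, any $2r$ shares are independent uniform bits. Each $d_{ij}$ is a function of two shares. Hence the law of any $r$ bits introduced so far, including those of $y$, depends only on the $y_i$ that occur among them, directly or as copies.

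\emph{Second stage.} Replace each parity constraint $z_1+\dots+z_l\equiv c\pmod 2$ as follows. Add a bit $e_{ij}$ for each edge of the complete graph on $[l]$. For each $i$, add an integer $g_i$ written with $\lceil\log(l+2)\rceil$ bits, and require
\begin{equation}\label{eq:star}
z_i+c\,\I(i=1)+\sum_{j\ne i}e_{ij}=2g_i .
\end{equation}
In a connected graph, prescribed degree parities are realized by an edge set exactly when their sum is even, and the number of realizations is then always the same. So \eqref{eq:star} is solvable exactly when the parity constraint holds, and the number of solutions is then constant. This proves the count in (a).

Let $J\subsetneq[l]$. Apply the same observation to the complete graph on $[l]\setminus J$. It shows that every assignment of the edges meeting $J$ that has the correct parities on $J$ has the same number of extensions. Thus the law of these edges, together with the $g_i$ for $i\in J$, depends only on $(z_i)_{i\in J}$. For $J=[l]$ this is trivial.

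Charge a bit $e_{ij}$ with $i<j$, or a bit of $g_i$, to the bit $z_i$. Given the first-stage bits, the new bits of different parity constraints are independent. So the conditional law of $\zeta_B$ depends on at most $|B|$ first-stage bits. The first-stage solution is still uniform, and (b) follows.

Finally, let $v_0$ be the sum of the squared residuals of the equations \eqref{eq:star} and of the copy constraints, plus $aa'-2ad-2a'd+3d$ for each constraint $d=aa'$. On bits, each summand is nonnegative and vanishes exactly when its constraint holds. \done

\subsection{Proofs}

\paragraph{Proof of Theorem~\ref{th:marg}:}
Let $P$ be the polynomial of Theorem~\ref{th:sign}, which is proved next. By hypothesis, $|p(x)-q(x)|\le P(u(x))\,(p(x)-q(x))$ for all $x$. Expanding the statistics gives
\[
P(u(x))=\sum_{|A|\le t\deg P}g_A(x_A),\qquad\sum_A\|g_A\|_\infty\le\|P\|\,W^{\deg P}.
\]
Therefore
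\[
2\,\TV(p,q)\le\sum_A(\mathbb E_pg_A-\mathbb E_qg_A)\le2\,\|P\|\,W^{\deg P}\max_{|A|\le t\deg P}H_A .
\]
Since $\log W\ge2$, the claim follows after increasing $C$. \done

\paragraph{Proof of Theorem~\ref{th:sign}:}
By Fact~\ref{f:wilkie}, we have $z\in X_\theta$ if and only if $(z,\theta,y)\in Y$ for some $y\in\R^n$. Here $Y$ is given by a fixed Boolean combination of exponential polynomial conditions.

Fix $\theta$ and $W$. Since $\Lambda^m$ is finite, there is $R>W$ such that each point of $\Lambda^m\cap X_\theta$ has a witness $y\in(-R,R)^n$. Let $X'$ be the projection to $\R^m$ of
\[
\{(z,y)\in[-R,R]^{m+n}:(z,\theta,y)\in Y\}.
\]
Then $X'\cap\Lambda^m=X_\theta\cap\Lambda^m$. By Fact~\ref{f:bnz}(a) and (b), the format and degree of $X'$ are bounded independently of $\theta$, $R$ and $W$.

Apply Lemma~\ref{lem:semi} to $X'$, and replace each $U\in\mathcal U$ by $2U+1$ and $2U-1$. On $\Lambda^m$ these polynomials do not vanish, and their signs determine the sign of $U$. Their absolute values there are at most $2\|U\|W^{\deg U}+1\le2^{\poly(\log W)}$. Lemma~\ref{lem:brs} now gives $P$. \done

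\paragraph{Proof of Theorem~\ref{th:cons}:}
Let $|S|\le s$. For $y\in\mathcal A^{S^\comp}$,
\[
p_{S^\comp}(y)-q_{S^\comp}(y)=\sum_{\xi\in\mathcal A^S}\big[F(u(\xi,y);\theta)-G(u(\xi,y);\theta)\big].
\]
Each $u_j(\xi,\cdot)$ is a $(t,W)$-statistic of $y$. The positivity of the right side is a definable condition on these $m|\mathcal A|^{|S|}$ statistics and on $\theta$. The family that it defines depends only on $F$, $G$, $|\mathcal A|$ and $|S|$. We apply Theorem~\ref{th:marg} to these $s+1$ families and take the largest constant. This gives
\begin{equation}\label{eq:key}
\TV(p_{S^\comp},q_{S^\comp})\le\Gamma\max_{A\subseteq S^\comp,\,|A|\le r}H_A\qquad\text{whenever }|S|\le s,
\end{equation}
which proves (i).

Suppose that a set $T$ with $|T|\le s$ meets every edge. Then the search records a subset of $T$, because it can always branch on an element of $T$. Now run the search on the true edges, which are the sets $A$ with $|A|\le r$ and $H_A>0$. By (i), every minimal explanatory set of size at most $s$ is recorded at a leaf. This proves (ii).

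For (iii), Hoeffding's inequality and a union bound over events give
\[
\Pr\big(\TV(\hat p_A,p_A)>\gamma/2\big)\le2^{|\mathcal A|^r}e^{-N\gamma^2/2},
\]
and the same holds for $q$. There are at most $(D+1)^r$ sets $A$. So, with probability at least $1-\delta$, we have $|\hat H_A-H_A|\le\gamma$ for all of them. In that event $S^*$ meets every edge, and hence $|\hat S|\le|S^*|$. Moreover, $H_A\le2\gamma$ for all $A\subseteq\hat S^\comp$ with $|A|\le r$. By \eqref{eq:key}, $\TV(p_{\hat S^\comp},q_{\hat S^\comp})\le2\gamma\Gamma=\epsilon$. \done

\paragraph{Proof of Theorem~\ref{th:log}:}
Put $T=(\ln K)/\beta$ and $L=K^2(2T+1)$. We prove the following claim by induction on $l$, for a suitable $d_0=O(K^2\log K\log W)$.

\emph{Let $f(z)=\sum_jc_je^{\beta z_j}$ have at most $l$ nonzero coefficients. Let $\psi:\Lambda^K\to\R$ be nonzero, with $\psi f>0$ on its support. Then $\sum_z\psi(z)P(z)\ne0$ for some polynomial $P$ of degree at most $d_0+lL$.}

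For $l=0$ the claim is vacuous. Let $l\ge1$. Let $\mathcal H$ consist of the hyperplanes $z_i-z_j=n$, where $i<j$, $c_ic_j\ne0$, $n\in\Z$, and
\[
\big|\,n+\beta^{-1}\ln|c_i/c_j|\,\big|\le T .
\]
Then $|\mathcal H|\le L/2$. Write $\ell_H$ for an affine function whose zero set is $H$.

At a grid point outside these hyperplanes, any two nonzero terms of $f$ differ in absolute value by a factor greater than $K$. So the largest term determines the sign of $f$, and it is identified by pairwise comparisons. On $\Lambda^K$, each comparison is given by the sign of $2(z_i-z_j)-o$ for an odd integer $o$ with $|o|\le4W+1$. Lemma~\ref{lem:brs} gives a polynomial $P_0$ of degree at most $d_0$ with $P_0f>0$ at all these points. If $f$ has only one term, $P_0$ is a constant.

Suppose that the support of $\psi$ is not covered by $\mathcal H$. Take $P=P_0\prod_{H\in\mathcal H}\ell_H^2$. Then $\psi P$ is nonnegative everywhere and positive somewhere, as required.

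Otherwise, choose a minimal subfamily $\mathcal H'$ that covers the support, and choose $H\in\mathcal H'$. Put $Q=\prod_{H'\in\mathcal H'\setminus\{H\}}\ell_{H'}^2$. The function $\psi Q$ is supported on $H$, and it is nonzero by minimality. On $H$, two terms of $f$ are proportional and can be merged. The induction hypothesis gives a polynomial $P'$ for $\psi Q$, and $P=P'Q$ proves the claim.

Now let $\psi(z)=\int_{\{u(x)=z\}}(p-q)$. On the set $\{u(x)=z\}$, the difference $p-q$ is a nonnegative multiple of $f(z)$. So $\psi f>0$ on the support of $\psi$, and $\psi\ne0$ if $p\ne q$. In that case the claim gives $\mathbb E_pP(u)\ne\mathbb E_qP(u)$ with $\deg P\le d_0+KL$. Hence some marginal of order at most $t(d_0+KL)$ differs. \done

\paragraph{Proof of Theorem~\ref{th:lower}:}
\emph{Step 1: a base measure.} Let $n$ be odd and large, and let $r=\lfloor c'\log n\rfloor$. For $y\in\{0,1\}^{2n}$, put
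\[
L_1=4\sum_{i\le n}(2y_i-1),\qquad L_2=4\sum_{i>n}(2y_i-1),\qquad f=2^{L_1}+2^{L_2}-1 .
\]
With $\chi$ as in Fact~\ref{f:maj}, the sum $2^{L_1}+2^{L_2}$ is at least $16$ when $\chi=1$ and at most $1/8$ when $\chi=-1$. Thus $f$ has sign $\chi$, and
\begin{equation}\label{eq:gap}
|f|\ge\tfrac79\,(f+2).
\end{equation}

Take $\psi$ from Fact~\ref{f:maj}. Average it over the permutations within each half and over the exchange of the halves. It remains nonzero because $\chi\psi\ge0$ and $\chi$ is invariant. The symmetric solutions with $\sum_y\chi(y)\psi(y)=1$ form a nonempty polytope in at most $(n+1)^2$ variables, defined by integer constraints of $O(n)$ bits. We take $\psi$ to be a vertex, so that its values are rationals of $\poly(n)$ bits.

After rescaling $\psi$, the function $w=\psi/f$ takes nonnegative integer values of $\poly(n)$ bits. It depends only on the Hamming weights of the two halves, so it has a circuit of size $\poly(n)$.

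The measures $w\,(2^{L_1}+2^{L_2})$ and $w$ are distinct, and they have the same mass and the same marginals of order $r$. This is the example with $K=3$ and $W=4n$ mentioned after Theorem~\ref{th:lower}.

\emph{Step 2: an Ising model.} Apply Lemma~\ref{lem:hide} to $w$ and $r$, and let $h=\I(v_0(y,\zeta)=0)$. Consider any marginal of order at most $r$ of the signed measure $hf$. By parts (a) and (b) of the lemma, each of its entries is the inner product of $c_0wf=c_0\psi$ with a function of at most $r$ coordinates of $y$. So all these marginals vanish.

Let $x=(x_1,x_2,y,\zeta)$, and define
\[
p(x)\propto\I\big(v_0(y,\zeta)+x_1x_2=0\big)\;2^{\,x_1L_1+(1-x_1-x_2)L_2}.
\]
Then $2n\le D\le\poly(n)$, so $r\ge c\log D$ for a constant $c>0$. Both statistics are quadratic and have size $D^{O(1)}$.

The states $(x_1,x_2)=(1,0),(0,0),(0,1),(1,1)$ carry the unnormalized densities $h2^{L_1}$, $h2^{L_2}$, $h$ and $0$. Put $M=\sum h$. Since $\sum hf=0$ and $w$ is symmetric in the two halves, these states have masses $M/2$, $M/2$, $M$ and $0$. Hence $p(x_1=1)=1/4$ and $q(x_1=1)=3/4$. This proves (i) when $1\notin S$.

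After $x_1$ is removed, the marginal densities satisfy
\[
p-q=\frac{(-1)^{x_2}\,hf}{2M},\qquad p+q=\frac{h\,(f+2)}{2M}.
\]
The first identity proves (ii). By \eqref{eq:gap}, these two densities are at total variation distance at least $7/9$. The distance is attained by an event that depends only on $(x_2,y)$. If one more feature $j\ge3$ is removed, the remaining features still determine $(x_2,y)$, because $\zeta$ contains a copy of $y$. This proves (i) for $S=\{1\}$ and $S=\{1,j\}$. \done

\begin{thebibliography}{99}\small

\bibitem[Basu et~al.(2006)]{bpr} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Chapters 5 and 11. Springer, 2006.

\bibitem[Beigel et~al.(1995)]{brs} R.~Beigel, N.~Reingold, and D.~Spielman. PP is closed under intersection. \emph{J. Comput. Syst. Sci.}, 50, 1995.

\bibitem[Belkin and Sinha(2010)]{bs} M.~Belkin and K.~Sinha. Polynomial learning of distribution families. In \emph{FOCS}, 2010.

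\bibitem[Binyamini et~al.(2026)]{bcn} G.~Binyamini, O.~Carmon, and D.~Novikov. Logarithmic--exponential preparation in sharply o-minimal structures. arXiv:2609.20668, 2026.

\bibitem[Binyamini et~al.(2024)]{bnz} G.~Binyamini, D.~Novikov, and B.~Zak. Wilkie's conjecture for Pfaffian structures. \emph{Ann. of Math.}, 199, 2024. arXiv:2202.05305.

\bibitem[Binyamini and Vorobjov(2022)]{bv} G.~Binyamini and N.~Vorobjov. Effective cylindrical cell decompositions for restricted sub-Pfaffian sets. \emph{Int. Math. Res. Not.}, 2022.

\bibitem[Bogdanov et~al.(2016)]{bivw} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}, 2016.

\bibitem[Bogdanov et~al.(2008)]{bmv} A.~Bogdanov, E.~Mossel, and S.~Vadhan. The complexity of distinguishing Markov random fields. In \emph{RANDOM}, 2008.

\bibitem[Bombieri and Pila(1989)]{bp} E.~Bombieri and J.~Pila. The number of integral points on arcs and ovals. \emph{Duke Math. J.}, 59, 1989.

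\bibitem[Chen and Moitra(2019)]{cm} S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In \emph{STOC}, 2019.

\bibitem[Collins(1975)]{collins} G.~E.~Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In \emph{Automata Theory and Formal Languages}, LNCS 33, 1975.

\bibitem[Daskalakis et~al.(2019)]{ddk} C.~Daskalakis, N.~Dikkala, and G.~Kamath. Testing Ising models. \emph{IEEE Trans. Inf. Theory}, 65, 2019.

\bibitem[Hara et~al.(2017)]{hara} S.~Hara, T.~Katsuki, H.~Yanagisawa, M.~Imaizumi, T.~Ono, R.~Okamoto, and S.~Takeuchi. Consistent nonparametric different-feature selection via the sparsest $k$-subgraph problem. arXiv:1707.09688, 2017.

\bibitem[Ishai et~al.(2003)]{isw} Y.~Ishai, A.~Sahai, and D.~Wagner. Private circuits: securing hardware against probing attacks. In \emph{CRYPTO}, 2003.

\bibitem[Klivans et~al.(2004)]{kos} A.~Klivans, R.~O'Donnell, and R.~Servedio. Learning intersections and thresholds of halfspaces. \emph{J. Comput. Syst. Sci.}, 68, 2004.

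\bibitem[Kulinski et~al.(2020)]{kbi} S.~Kulinski, S.~Bagchi, and D.~Inouye. Feature shift detection: localizing which features have shifted via conditional distribution tests. In \emph{NeurIPS}, 2020.

\bibitem[Li et~al.(2026)]{lrww} J.~Li, D.~Reichman, R.~Williams, and T.~Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

\bibitem[Mueller and Jaakkola(2015)]{mj} J.~Mueller and T.~Jaakkola. Principal differences analysis: interpretable characterization of differences between distributions. In \emph{NIPS}, 2015.

\bibitem[Newman(1964)]{newman} D.~J.~Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.

\bibitem[Pila and Wilkie(2006)]{pw} J.~Pila and A.~J.~Wilkie. The rational points of a definable set. \emph{Duke Math. J.}, 133, 2006.

\bibitem[Sherstov(2013a)]{sherstov1} A.~A.~Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM J. Comput.}, 42, 2013. arXiv:0910.1862.

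\bibitem[Sherstov(2013b)]{sherstov2} A.~A.~Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. \emph{Combinatorica}, 33, 2013.

\bibitem[Wang et~al.(2023)]{wdx} J.~Wang, S.~S.~Dey, and Y.~Xie. Variable selection for kernel two-sample tests. arXiv:2302.07415, 2023.

\bibitem[Wilkie(1996)]{wilkie96} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.

\bibitem[Wilkie(2015)]{wilkie15} A.~J.~Wilkie. Rational points on definable sets. In \emph{O-Minimality and Diophantine Geometry}. Cambridge University Press, 2015.

\end{thebibliography}

\end{document}
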